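# Which Calculi of Evidence Admit Continuers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuer is an abstract conditional, a factor that rebuilds a potential from one of its marginals. Shafer (1991) used continuers for the outward phase of hypertree computation, and for belief functions he proposed to supply them by enlarging the algebra of potentials. This paper asks when such an enlargement exists. It studies *calculi*: valuation algebras on variables in which potentials are determined by nonnegative real totals, variables can be renamed and equated, a coin is available, and potentials can be mixed. In any calculus, mixtures are formed either by adding (after a change of scale) or by maximizing.

We prove that an additive calculus can be enlarged to have continuers if and only if it is an algebra of ordinary probability tables on finite frames. A calculus that satisfies Shafer's stability axiom can be so enlarged if and only if it is an algebra of max-product dynamic programming. The enlargement need only satisfy Shafer's axioms; it need not be numerical, ordered, or linear. For additive algebras on arbitrary lattices that have enough coins and already have continuers, we obtain a representation by measures.

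## 1. Introduction

Abstract versions of conditional probability have been proposed for several purposes, including

—outward computation in a hypertree (Shafer 1991),

—propagation in directed networks (Cano, Delgado, and Moral 1993),

—the definition of conditional independence (Shenoy 1994),

—propagation by division (Lauritzen and Jensen 1997; Kohlas 2003),

and

—synthetic probability theory (Fritz 2020).

Shafer's version is the simplest. To the axioms for local computation (Shenoy and Shafer 1990) he added Axiom T, which says that a potential is always the product of its marginal and some other potential, a *continuer*. One would like to use this axiom in theories of evidence richer than probability. The difficulty is that the required quotients may not belong to the theory. The quotient of a belief function by its marginal, for example, need not be a belief function.

Shafer's remedy was to adjoin the quotients. The enlargement he described is not closed under marginalization, however (Section 5.2.1 below). Later work found sufficient conditions for adjoining quotients, the best known being Kohlas's separativity (Kohlas 2003, 2017). But marginalization is only partially defined in the resulting algebras. That suffices for running a propagation algorithm. It does not allow us to treat conditionals as pieces of knowledge that can be freely combined and queried, as they are in a Bayesian network. So the question remains: which theories can be given continuers without giving up the other axioms?

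We answer this question for two classes of *calculi*. A calculus, defined in Chapter 3, is a valuation algebra with numerical totals that determine its potentials, renaming and equality of variables, a coin, and mixtures. Its potentials are not assumed to be functions, to have finitely many parameters, or to refer to any frame of possibilities. The answers are Shafer's first two examples.

—An additive calculus can be given continuers if and only if its potentials can be represented as nonnegative tables on finite frames, combined by multiplying and marginalized by summing (Theorem 5.1).

—A stable calculus can be given continuers if and only if its potentials can be represented as bounded nonnegative functions, combined by multiplying and marginalized by maximizing (Theorem 6.1).

The first result characterizes probability somewhat in the spirit of Cox (1946), but from a computational requirement. It has an all-or-nothing form. If an additive calculus is not an algebra of tables, then every homomorphism from it to an algebra with continuers loses the distinction between a fair coin and a biased one. The result also explains a pattern in Shafer's five examples. Probability is the one that is not stable, and belief functions are the one that lacks continuers. No additive calculus can have both properties, even if its continuers are allowed to lie in an enlargement.

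The obstacle in the proofs is that we know almost nothing about the enlargement. It has no addition and no order, so a quotient with negative total is not in itself a contradiction. We turn such a quotient into a contradiction that uses only combination and marginalization. We construct a joint quotient whose two marginals are the same potential up to a constant factor different from one. Summing in the two possible orders then forces a collapse. The idea resembles a paradoxical decomposition in measure theory.

The closest earlier work on the positive side is that of Freedman, Lovász, and Schrijver (2007). They show that a graph parameter with positive semidefinite connection matrices of exponentially bounded rank counts weighted homomorphisms. Our construction of frames from idempotents follows their method, but they assume positivity and a rank bound, whereas we derive both. Fritz (2020) and Fritz et al. (2023) show that conditionals imply a categorical positivity axiom that fails for signed stochastic matrices. That obstruction does not decide our question, in which the given potentials may all be nonnegative and the signed quantities may be absent from the enlargement. Other borrowed ideas are credited where they are used.

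**Outline of the Paper.** Chapter 2 recalls the axioms for local computation, and Chapter 3 defines calculi. Chapter 4 derives positivity from the existence of an enlargement. Chapter 5 treats additive calculi and gives examples. Chapter 6 treats stable calculi. Chapter 7 drops variables and equality and represents additive algebras that already have continuers.

**Topics Not Discussed.** We do not classify calculi that mix by maximizing and are not stable. We also leave aside theories that are not calculi, such as Gaussian potentials, which have no mixtures, and sets of potentials, whose totals are not numbers. Nothing here affects the correctness of the known propagation algorithms that use partially defined operations.

## 2. Mathematical Preliminaries

This chapter fixes terminology. The axioms and their labels are those of Shafer (1991), except that we write combination as juxtaposition.

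### 2.1. Valuation Algebras

We begin with a lattice of *domains* that has a zero $\varnothing$. A *valuation algebra* is a commutative semigroup $\Phi$ of *potentials*, each with a domain $d(\varphi)$. The set $\Phi_x$ of potentials on $x$ has an identity $\iota_x$, and $\varphi$ has a *marginal* $\varphi^{\downarrow x}\in\Phi_x$ for each $x\le d(\varphi)$. Four axioms are required.

**Axiom A1.** $d(\varphi\chi)=d(\varphi)\vee d(\chi)$.

**Axiom A2.** $\iota_x\iota_y=\iota_y$ when $x\le y$.

**Axiom M1.** $(\varphi^{\downarrow y})^{\downarrow x}=\varphi^{\downarrow x}$ when $x\le y\le d(\varphi)$.

**Axiom M2.** $(\varphi\chi)^{\downarrow x}=\varphi\,\chi^{\downarrow x\wedge y}$ when $\varphi\in\Phi_x$ and $\chi\in\Phi_y$.

We call $\langle\varphi\rangle=\varphi^{\downarrow\varnothing}$ the *total* of $\varphi$. We often use two consequences of the axioms without comment. A factor whose domain is below $z$ can be taken outside a marginalization to $z$. And $\langle\varphi\chi\rangle=\langle\varphi\rangle\langle\chi\rangle$ when $d(\varphi)\wedge d(\chi)=\varnothing$.

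Two further axioms may or may not hold.

**Axiom M3.** $\iota_y^{\downarrow x}=\iota_x$ when $x\le y$.

**Axiom T.** If $x\le y\le d(\varphi)$, then $\varphi^{\downarrow x}\psi=\varphi^{\downarrow y}$ for some potential $\psi$.

An algebra is *stable* if it satisfies M3, and it *has continuers* if it satisfies T.

A *homomorphism* is a map that preserves domains, products, and marginals. We call $\Phi$ *enlargeable* if it has an injective homomorphism into a valuation algebra with continuers. Allowing that algebra extra domains would add nothing, for we could discard them and replace each continuer $\psi$ to $y$ by $\psi\iota_y$.

### 2.2. Two Algebras of Functions

Suppose the domains are finite sets of variables. Give each variable a nonempty frame, and let $\Theta_x$ be the product of the frames of the variables in $x$.

In a *sum-product algebra* the frames are finite, $\Phi_x$ consists of all nonnegative functions on $\Theta_x$, products are pointwise, and variables are removed by summing.

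In a *max-product algebra* the frames are arbitrary, $\Phi_x$ consists of all bounded nonnegative functions on $\Theta_x$, products are pointwise, and variables are removed by taking suprema. After taking logarithms, this is dynamic programming.

Both algebras have continuers. We divide pointwise, setting $0/0=0$.

## 3. Calculi

This chapter defines the algebras we classify and derives the elementary facts needed in the later chapters.

### 3.1. Axioms

Let $\Xi$ be a set of variables divided into finitely many *types*, each countably infinite. The domains are the finite subsets of $\Xi$. A *calculus* is a valuation algebra on these domains that satisfies the following four axioms.

**Axiom C1.** $\Phi_\varnothing$ is $[0,\infty)$ under multiplication, and $\langle\iota_x\rangle>0$ for all $x$. If $\varphi_1$ and $\varphi_2$ have the same domain and $\langle\varphi_1\chi\rangle=\langle\varphi_2\chi\rangle$ for all $\chi$, then $\varphi_1=\varphi_2$.

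This is the *numerical axiom*. It says that a potential is determined by the numbers it yields when it is tested against other evidence. By M2, tests on the potential's own domain suffice. Testing shows that $\varphi^{\downarrow d(\varphi)}=\varphi$.

**Axiom C2.** The type-preserving permutations $\sigma$ of $\Xi$ act on $\Phi$, preserving products and marginals and carrying $\Phi_x$ to $\Phi_{\sigma x}$. If $\sigma$ fixes every variable in $d(\varphi)$, then $\sigma\varphi=\varphi$. For distinct variables $\xi,\eta$ of the same type there is an idempotent $e_{\xi\eta}=e_{\eta\xi}$ on $\{\xi,\eta\}$ such that, for all $\sigma$ and $\varphi$,

$$\sigma e_{\xi\eta}=e_{\sigma\xi,\sigma\eta},\qquad e_{\xi\eta}^{\downarrow\{\xi\}}=\iota_{\{\xi\}},\qquad e_{\xi\eta}\,\varphi=e_{\xi\eta}\cdot(\xi\,\eta)\varphi .$$

This is the *equality axiom*. Here $(\xi\,\eta)$ is the transposition, and $e_{\xi\eta}$ represents the knowledge that $\xi=\eta$.

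**Axiom C3.** For some variable $\kappa$ there are idempotents $\delta_0,\delta_1$ on $\{\kappa\}$ with $\langle\delta_0\rangle=\langle\delta_1\rangle=1$ and $\delta_0\delta_1=0\cdot\iota_{\{\kappa\}}$.

This is the *coin axiom*. We fix $\kappa$. By renaming, every variable of its type is also a coin.

**Axiom C4.** There is an operation $\oplus$ on $[0,\infty)$, nondecreasing in each argument and having $0$ as its identity, with the following property. For any $\varphi_1,\varphi_2$ on the same domain, there is a potential $\varphi_1\oplus\varphi_2$ on that domain such that

$$\langle(\varphi_1\oplus\varphi_2)\chi\rangle=\langle\varphi_1\chi\rangle\oplus\langle\varphi_2\chi\rangle\quad\text{for all }\chi .$$

This is the *mixture axiom*. The mixture describes evidence that is $\varphi_1$ in one case and $\varphi_2$ in another. By C1 it is unique, and multiplication, marginalization, and renaming all distribute over it. When we mix potentials on different domains, we first multiply each by the identity on the union of the domains.

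### 3.2. The Two Ways of Mixing

The next lemma is essentially due to Bohnenblust (1940).

**Lemma 3.1.** In a calculus, either $a\oplus b=\max(a,b)$ for all numbers $a,b$, or there is a $p\in(0,\infty)$ such that $a\oplus b=(a^p+b^p)^{1/p}$ for all $a,b$.

*Proof:* Given numbers $a_{ij}$, put $\chi_j=a_{0j}\delta_0\oplus a_{1j}\delta_1$. Expanding $\langle(\delta_0\oplus\delta_1)(\chi_0\oplus\chi_1)\rangle$ in two ways gives

$$(a_{00}\oplus a_{01})\oplus(a_{10}\oplus a_{11})=(a_{00}\oplus a_{10})\oplus(a_{01}\oplus a_{11}).$$

Setting suitable entries to zero shows that $\oplus$ is commutative and associative. Also $c(a\oplus b)=ca\oplus cb$, by C4 on the domain $\varnothing$.

Let $s(n)$ be the mixture of $n$ ones. Then $s$ is nondecreasing and $s(nk)=s(n)s(k)$, so $s(n)=n^\alpha$ for some $\alpha\ge0$. If $\alpha=0$ and $a\ge b$, then $a\le a\oplus b\le a\oplus a=a$. If $\alpha>0$, then $a^\alpha\oplus b^\alpha=(a+b)^\alpha$ for positive rationals, and hence for all $a,b$ by monotonicity. ∎

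In the second case we relabel each number $a$ as $a^p$. We then call the calculus *additive* and write $+$ for $\oplus$.

### 3.3. Copies and Substitution

A *copy* of a domain $x$ is a disjoint domain $x'$ together with a type-preserving bijection $\xi\mapsto\xi'$. We write $\varphi'$ for the renaming to $x'$ of a potential $\varphi$ on $x$, and we put $E=\prod_{\xi\in x}e_{\xi\xi'}$.

**Lemma 3.2.**

(i) $e_{\xi\eta}e_{\zeta\eta}=e_{\xi\eta}e_{\zeta\xi}$ for distinct $\xi,\eta,\zeta$ of one type.

(ii) $E$ is idempotent. If $\varphi\in\Phi_x$, then $E\varphi=E\varphi'$, $(E\varphi)^{\downarrow x}=\varphi$, and $(E\varphi)^{\downarrow x'}=\varphi'$.

(iii) If $\xi,\eta$ are distinct variables of one type in $y=d(\varphi)$, then $e_{\xi\eta}\varphi=e_{\xi\eta}\,(e_{\xi\eta}\varphi)^{\downarrow y-\{\xi\}}$.

*Proof:* Statement (i) is the last equation of C2 with $\varphi=e_{\zeta\eta}$. For (ii), apply C2 to one pair $\xi,\xi'$ at a time.

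For (iii), choose $\zeta\notin y$ of the same type and put $\chi=(\xi\,\zeta)\varphi$. Renaming gives $(e_{\xi\eta}\varphi)^{\downarrow y-\{\xi\}}=(e_{\zeta\eta}\chi)^{\downarrow y-\{\xi\}}$. So the right-hand side of (iii) equals

$$(e_{\xi\eta}e_{\zeta\eta}\chi)^{\downarrow y}=(e_{\xi\eta}e_{\zeta\xi}\chi)^{\downarrow y}=(e_{\xi\eta}e_{\zeta\xi}\varphi)^{\downarrow y}=e_{\xi\eta}\varphi .\qquad∎$$

### 3.4. Inverses

Call a potential $r$ on $x$ *nondogmatic* if $r=c\iota_x\oplus\varphi$ for some number $c>0$ and some $\varphi\in\Phi_x$. Products of nondogmatic potentials are nondogmatic. The next lemma shows that continuers force these potentials to be invertible.

**Lemma 3.3.** Suppose $h$ is a homomorphism from a calculus to a valuation algebra with continuers, and $r$ is nondogmatic on $x$. Then there is a potential $w_r$ on $x$ with $h(r)w_r=h(\iota_x)$.

*Proof:* Take a coin outside $x$, and put $\theta=c\delta_0\iota_x\oplus\delta_1\varphi$. Then $\theta^{\downarrow x}=r$, so Axiom T gives a $\psi$ with $h(r)\psi=h(\theta)$. Multiply both sides by $h(c^{-1}\delta_0\iota_x)$. The right-hand side becomes $h(\delta_0\iota_x)$. Marginalizing to $x$ gives

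$$h(r)\,\bigl(\psi\,h(c^{-1}\delta_0\iota_x)\bigr)^{\downarrow x}=h(\iota_x).\qquad∎$$

## 4. Positivity

In this chapter $\Phi$ is an additive calculus. We show that a nontrivial homomorphism to an algebra with continuers forces a family of inequalities in $\Phi$.

### 4.1. Signed Potentials

By C1, addition in $\Phi_x$ is cancellative. So $\Phi_x$ is a convex cone in the real vector space $A_x$ of differences of potentials. We call these differences *signed potentials*. Products, marginals, and renamings extend linearly. Axioms A1–A2, M1–M2, and C2 continue to hold, and so does Lemma 3.2. The bilinear form $\langle fg\rangle$ on $A_x$ is nondegenerate, again by C1.

We say that a homomorphism $h$ *retains odds* if

$$h(\delta_0+\mu\delta_1)\ne h(\delta_0+\delta_1)\quad\text{for some }\mu>0 .$$

An injective homomorphism retains odds. For the rest of the chapter, we assume that $h$ retains odds and maps $\Phi$ into a valuation algebra $\Psi$ with continuers.

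### 4.2. Fractions

Call $F\in A_y$ a *fraction* if $rF$ is a potential for some nondogmatic $r$ with $d(r)\subseteq y$. We call $r$ a *denominator* for $F$, and we define an element of $\Psi_y$ by

$$[F]=h(rF)\,w_r .$$

**Lemma 4.1.** The element $[F]$ does not depend on the choice of $r$ or $w_r$. If $F$ has a denominator $r$ with $d(r)\subseteq z\subseteq y$, then $F^{\downarrow z}$ is a fraction and $[F]^{\downarrow z}=[F^{\downarrow z}]$.

*Proof:* If $s$ is also a denominator, then

$$h(rF)w_r=h(rF)h(s)w_sw_r=h(sF)h(r)w_rw_s=h(sF)w_s .$$

For the second statement, $rF^{\downarrow z}=(rF)^{\downarrow z}$ is a potential, and $w_r$ can be taken outside the marginalization to $z$. ∎

Lemma 4.1 tells us how to marginalize $[F]$ only when some denominator avoids the variables being removed. In particular, it gives no relation between $\langle[F]\rangle$ and $\langle F\rangle$. The next lemma gets around this by constructing a fraction with two denominators on disjoint domains.

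### 4.3. The Coupling Argument

**Lemma 4.2.** Every fraction has a nonnegative total.

*Proof:* Suppose $f\in A_x$, $r$ is nondogmatic on $x$, $rf\in\Phi_x$, and $\langle f\rangle<0$. By renaming, we may assume $\kappa\notin x$. Choose a copy $x'$ that also omits $\kappa$.

*Step 1: a fraction with total zero.* Put $u=f+c\iota_x$, with $c>0$ so small that $m=-\langle u\rangle$ is positive. Then $ru=rf+cr$ is nondogmatic. Write $u=a-b$ with $a,b\in\Phi_x$. Since $\langle b\rangle\ge m$, the number $\lambda=m/\langle b\rangle$ lies in $(0,1]$. Put

$$g=u+\lambda b .$$

Then $\langle g\rangle=0$, and $rg$ is nondogmatic. For $0\le t\le\lambda$, put

$$\beta_t=\lambda b+tg=ta+(\lambda-t+t\lambda)b .$$

The second expression shows that $\beta_t$ is a potential. The first shows that

$$\langle\beta_t\rangle=m,\qquad u+\beta_t=(1+t)g .$$

*Step 2: a coupling.* Define a signed potential on $x\cup x'$ by

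$$R_t=Eu+m^{-1}\beta_0\beta_t' .$$

By Lemma 3.2(ii),

$$R_t^{\downarrow x}=u+\beta_0=g,\qquad R_t^{\downarrow x'}=u'+\beta_t'=(1+t)g' .$$

Moreover, $rEu=r'Eu=E\cdot ru$ is a potential. So both $r$ and $r'$ are denominators for $R_t$.

Now put $\gamma_t=\delta_0+(1+t)\delta_1$ and $S_t=\delta_0R_0+\delta_1R_t$. Both $r$ and $r'$ are denominators for $S_t$, and

$$S_t^{\downarrow x\cup\{\kappa\}}=\gamma_0\,g,\qquad S_t^{\downarrow x'\cup\{\kappa\}}=\gamma_t\,g' .$$

*Step 3: two orders of marginalization.* Apply Lemma 4.1, once with $r$ and once with $r'$:

$$[S_t]^{\downarrow x\cup\{\kappa\}}=h(\gamma_0)[g],\qquad [S_t]^{\downarrow x'\cup\{\kappa\}}=h(\gamma_t)[g'] .$$

Marginalize both to $\{\kappa\}$. By M1 and M2 in $\Psi$,

$$h(\gamma_0)\langle[g]\rangle=h(\gamma_t)\langle[g']\rangle .$$

The left-hand side does not depend on $t$. Hence

$$h(\gamma_0)\langle[g']\rangle=h(\gamma_t)\langle[g']\rangle\qquad(0\le t\le\lambda).\tag{4.1}$$

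*Step 4: cancellation.* By Axiom T and Lemma 4.1, there is a $\psi$ with $\langle[g']\rangle\psi=[g']^{\downarrow x'}=[g']$. Since $r'g'$ is nondogmatic,

$$\langle[g']\rangle\cdot\psi\,h(r')\,w_{r'g'}=h(r'g')\,w_{r'g'}=h(\iota_{x'}).$$

So (4.1) implies $h(\gamma_0\iota_{x'})=h(\gamma_t\iota_{x'})$. Marginalizing to $\{\kappa\}$ and multiplying by $h(\langle\iota_{x'}\rangle^{-1})$, we obtain $h(\gamma_0)=h(\gamma_t)$.

Finally, $(\delta_0+\mu\delta_1)(\delta_0+\nu\delta_1)=\delta_0+\mu\nu\delta_1$. The numbers $\mu>0$ with $h(\delta_0+\mu\delta_1)=h(\gamma_0)$ therefore form a multiplicative group. This group contains $[1,1+\lambda]$, so it contains every positive number. This contradicts the assumption that $h$ retains odds. ∎

### 4.4. Squares

To pass from fractions to squares, we use a multiplier in the manner of Pólya (1928).

**Lemma 4.3.** If $\varphi\in\Phi_x$ and $f\in A_x$, then $\langle\varphi f^2\rangle\ge0$. If $f\ne0$, then $\langle f^2\rangle>0$.

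*Proof:* For $n\ge2$, the coefficient of $X^kY^{n-k}$ in $(X+Y)^{n-2}(X-Y)^2$ is

$$\binom nk\frac{(2k-n)^2-n}{n(n-1)}\ \ge\ -\frac1{n-1}\binom nk .$$

So the polynomial

$$(X+Y)^{n-2}\Bigl((X-Y)^2+\tfrac1{n-1}(X+Y)^2\Bigr)$$

has nonnegative coefficients. Write $f=a-b$ with $a$ and $b$ nondogmatic. Then

$$\varphi\Bigl(f^2+\tfrac1{n-1}(a+b)^2\Bigr)$$

is a fraction with denominator $(a+b)^{n-2}$. Its total is nonnegative by Lemma 4.2. Letting $n\to\infty$ gives the first statement.

Taking $\varphi=\iota_x$, we see that the form $\langle fg\rangle$ is positive semidefinite. Being nondegenerate, it is positive definite. ∎

## 5. Sums

This chapter classifies the enlargeable additive calculi and applies the classification to two examples.

### 5.1. Representation by Tables

**Theorem 5.1.** For an additive calculus $\Phi$, the following are equivalent.

(a) $\Phi$ has an injective homomorphism, preserving totals, into a sum-product algebra.

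(b) $\Phi$ is enlargeable.

(c) Some homomorphism from $\Phi$ to a valuation algebra with continuers retains odds.

When they hold, the frame of each variable $\xi$ can be taken to have exactly $\langle\iota_{\{\xi\}}\rangle$ elements.

*Proof:* Clearly (a) implies (b), and (b) implies (c). Assume (c), so that Lemma 4.3 is available.

*Step 1: finite dimension.* Suppose $f_1,\dots,f_k$ are orthonormal in $A_x$, and take a copy $x'$. The products $f_if_i'$ are orthonormal in $A_{x\cup x'}$, and

$$\langle Ef_if_i'\rangle=\langle Ef_i^2\rangle=\langle f_i^2\rangle=1 .$$

Bessel's inequality gives $k\le\langle E^2\rangle=\langle\iota_x\rangle$. Thus $A_x$ is finite-dimensional.

Its elements act on it by multiplication as commuting self-adjoint operators. Hence $A_x$ is isomorphic to a finite product of copies of $\mathbb R$. In particular, every nonzero idempotent is a sum of minimal idempotents $\pi$, and these satisfy $A_x\pi=\mathbb R\pi$ and $\langle\pi\rangle>0$.

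*Step 2: counting the elements of a frame.* Let $\xi_1,\xi_2,\dots$ be distinct variables of one type $\tau$, and let $N=\langle\iota_{\{\xi_1\}}\rangle$. Write $e_{ij}$ for $e_{\xi_i\xi_j}$, and write $\iota$ for the identity on the appropriate domain. Define idempotents

$$D_1=\iota_{\{\xi_1\}},\qquad D_n=\prod_{i<j\le n}(\iota-e_{ij}).$$

For $i<j\le n$, Lemma 3.2(i) gives $D_ne_{i,n+1}e_{j,n+1}=D_ne_{i,n+1}e_{ij}=0$. Therefore

$$D_{n+1}=D_n\Bigl(\iota-\sum_{i\le n}e_{i,n+1}\Bigr).\tag{5.1}$$

Removing $\xi_{n+1}$, we find that $\langle D_{n+1}\rangle=(N-n)\langle D_n\rangle$. So

$$N(N-1)\cdots(N-n+1)=\langle D_n\rangle=\langle D_n^2\rangle\ge0$$

for every $n$. It follows that the positive number $N$ is an integer, that $\langle D_N\rangle>0$, and that $D_{N+1}=0$.

*Step 3: choosing the frames.* For each type $\tau$, reserve $N$ variables of that type, where $N$ is the integer just found. Call this set of variables $\Theta_\tau$. It will be the frame for the type. Let $z$ be the union of the $\Theta_\tau$.

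A type-preserving bijection from $\Xi$ to $\Xi-z$ induces, by C2, an isomorphism from $\Phi$ onto the algebra of potentials whose domains avoid $z$. So it suffices to represent these potentials.

The product over all types of the idempotents $D_N$ on the sets $\Theta_\tau$ is a nonzero idempotent of $A_z$. Choose a minimal idempotent $\pi$ under it. Since $D_{N+1}=0$, equation (5.1) gives

$$\sum_{\eta\in\Theta_\tau}\pi e_{\xi\eta}=\pi\iota_{\{\xi\}}\tag{5.2}$$

for every variable $\xi\notin z$ of type $\tau$.

*Step 4: the tables.* For a domain $x$ avoiding $z$ and a configuration $c\in\Theta_x$, put

$$\Delta_c=\pi\prod_{\xi\in x}e_{\xi,c(\xi)} .$$

This is an idempotent with total $\langle\pi\rangle$. Let $\varphi\in\Phi_x$. Starting from $\varphi\iota_z$, apply Lemma 3.2(iii) once for each variable of $x$. This gives $\varphi\Delta_c=G\Delta_c$ for some $G\in\Phi_z$. Since $G\pi\in\mathbb R\pi$, there is a unique number $\hat\varphi(c)$ such that

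$$\varphi\Delta_c=\hat\varphi(c)\Delta_c .\tag{5.3}$$

This number equals $\langle\varphi\Delta_c^2\rangle/\langle\pi\rangle$, so it is nonnegative by Lemma 4.3.

If $\chi\in\Phi_y$ and $c\in\Theta_{x\cup y}$, then $\Delta_c=\Delta_{c^{\downarrow x}}\Delta_{c^{\downarrow y}}$, where the arrows denote restriction. So (5.3) gives

$$\widehat{\varphi\chi}(c)=\hat\varphi(c^{\downarrow x})\,\hat\chi(c^{\downarrow y}).$$

If $y\subseteq x$ and $b\in\Theta_y$, then by (5.2) the $\Delta_c$ with $c^{\downarrow y}=b$ add to $\Delta_b\iota_x$. Hence

$$\sum_{c^{\downarrow y}=b}\hat\varphi(c)=\frac{\langle\varphi\Delta_b\rangle}{\langle\pi\rangle}=\frac{\langle\varphi^{\downarrow y}\Delta_b\rangle}{\langle\pi\rangle}=\widehat{\varphi^{\downarrow y}}(b).$$

Thus $\varphi\mapsto\hat\varphi$ is a homomorphism into a sum-product algebra. It fixes numbers, so it preserves totals. In particular, $\langle\varphi\chi\rangle=\sum_c\hat\varphi(c)\hat\chi(c)$ for $\varphi$ and $\chi$ on the same domain. So the map is injective by C1. ∎

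**Corollary 5.2.** No additive calculus is both stable and enlargeable.

*Proof:* Stability gives $\langle\iota_{\{\kappa\}}\rangle=1$, so the frame of the coin would have one element. Two functions on a single point cannot both have total one and have product zero. ∎

### 5.2. Examples

#### 5.2.1. Belief Functions

Give each type a finite frame, and let one of these frames be $\{0,1\}$. A potential on $x$ assigns nonnegative masses to the nonempty subsets of $\Theta_x$. We combine by intersecting cylinder sets, multiplying masses, and discarding mass that falls on the empty set. We marginalize by projecting.

This is an additive calculus. Testing against unit masses on subsets gives the plausibility function, which determines the masses. The potential $e_{\xi\eta}$ is the unit mass on the diagonal, and $\delta_i$ is the unit mass on $\{i\}$. The calculus is stable, so it is not enlargeable.

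The obstruction can be written in one line. On a binary variable, put $\delta=\delta_0+\delta_1$. Then

$$(\iota+2\delta)(3\iota-2\delta)=3\iota,\qquad \langle3\iota-2\delta\rangle=-1 .$$

The proof of Lemma 4.2, applied to this fraction, uses only the variable, one copy, and one coin. So already on three binary variables, no homomorphism from belief functions to an algebra with continuers retains odds.

This conclusion does not depend on conventions about normalization. If we identify proportional belief functions, the quotient map retains odds, so the quotient is not enlargeable. Suppose instead that we keep only potentials with total at most one, as Shafer did, and that these have an enlargement. In the enlargement, identify $\psi_1$ and $\psi_2$ whenever $c_1\psi_1=c_2\psi_2$ for some $c_1,c_2\in(0,1]$. The quotient has continuers. Scaling each potential down and taking its class is then a homomorphism that retains odds, which is impossible.

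Section 5.3.5 of Shafer (1991) proposes to enlarge the commonality functions to all nonnegative set functions. The fraction $3\iota-2\delta$ has commonalities $1,1,3$ and total $-1$, so that class is not closed under marginalization. We now see that no other choice can repair it.

#### 5.2.2. Random Clusters

Fix $q>0$, and take two types, sites and coins. For each domain, consider real functions of a partition of its sites and a binary configuration of its coins. Multiply these functions pointwise, restricting partitions as necessary. Remove a coin by summing.

To remove a site, consider a partition of the remaining sites into $k$ blocks. Add the $k$ values obtained by placing the site in one of these blocks, and then add $q-k$ times the value obtained by placing it alone.

For large integers $q$, these are the sum-product operations on functions that depend only on which sites agree. The axioms of a valuation algebra are polynomial identities in $q$, so they hold for every $q$.

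Let $\Phi^q$ consist of the nonnegative linear combinations of products of identities, equality indicators for sites or coins, and indicators of coin values. Removing a variable from such a product gives a nonnegative multiple of another, so $\Phi^q$ is a subalgebra. Its totals include the partition functions of the random-cluster model of Fortuin and Kasteleyn (1972).

Suppose $q$ is not an integer. The products span all the functions, and the total gives a partition with $k$ blocks the nonzero weight $q(q-1)\cdots(q-k+1)$. Hence C1 holds, and $\Phi^q$ is an additive calculus. The identity on a site has total $q$, so Theorem 5.1 shows that $\Phi^q$ is not enlargeable.

Yet on any set of variables that contains at most $q$ sites, all the weights used in marginalization are positive. There the nonnegative functions form an algebra with continuers that contains the restriction of $\Phi^q$. Since $q$ can be as large as we like, enlargeability cannot be tested by examining a bounded number of variables at a time. The same threshold appears for the chromatic polynomial in Freedman, Lovász, and Schrijver (2007).

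## 6. Maxima

This chapter classifies the enlargeable stable calculi. In this case the frames may be infinite.

**Theorem 6.1.** A stable calculus is enlargeable if and only if it has an injective homomorphism, preserving totals, into a max-product algebra.

Max-product algebras have continuers, so one direction is immediate. For the other, assume throughout this chapter that $\Phi$ is stable and enlargeable. By Lemma 3.1 and Corollary 5.2, its numbers mix by maximizing.

### 6.1. Two Inequalities

Stability allows us to identify $\varphi$ with $\varphi\iota_y$, as in Chapter 4 of Shafer (1991). The potentials then form a commutative semiring with identity $1$ and idempotent addition $\oplus$. Write $\varphi\le\chi$ when $\varphi\oplus\chi=\chi$. By C1, this is equivalent to $\langle\varphi\rho\rangle\le\langle\chi\rho\rangle$ for all $\rho$.

Write $\exists_\xi$ for the operation of removing $\xi$, and $\exists_x$ for removing all the variables of $x$. These operations and multiplication preserve the order.

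**Lemma 6.2.** We have $e_{\xi\eta}\le1$ and $\varphi\chi\le\varphi^2\oplus\chi^2$. Consequently,

$$\langle\varphi\chi\rangle\le\langle\varphi\rangle\langle\chi\rangle,\qquad\langle\varphi^2\rangle=\langle\varphi\rangle^2 .$$

*Proof:* By Lemma 3.3, applied to an injective homomorphism, nondogmatic potentials can be cancelled. Since $(1\oplus e_{\xi\eta})^2=1\oplus e_{\xi\eta}$, it follows that $1\oplus e_{\xi\eta}=1$.

Next, idempotence of $\oplus$ gives $(a\oplus\chi)^3=(a\oplus\chi)(a^2\oplus\chi^2)$. Take $a=\varphi\oplus\varepsilon$, with $\varepsilon>0$, and cancel $a\oplus\chi$. We obtain

$$\varphi\chi\le(a\oplus\chi)^2=a^2\oplus\chi^2=\varphi^2\oplus\varepsilon\varphi\oplus\varepsilon^2\oplus\chi^2 .$$

Testing against any $\rho$ and letting $\varepsilon\to0$ gives the second inequality.

For a fresh variable $\eta$ of the same type as $\xi$,

$$\varphi=\exists_\eta\bigl(e_{\xi\eta}\cdot(\xi\,\eta)\varphi\bigr)\le\exists_\eta(\xi\,\eta)\varphi=\exists_\xi\varphi .$$

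Hence $\varphi\le\langle\varphi\rangle$, and so $\langle\varphi\chi\rangle\le\langle\varphi\rangle\langle\chi\rangle$. Finally, for a copy $\varphi'$,

$$\langle\varphi\rangle^2=\langle\varphi\varphi'\rangle\le\langle\varphi^2\oplus\varphi'^2\rangle=\langle\varphi^2\rangle .\qquad∎$$

### 6.2. Witnesses

We now combine the method of witnesses (Henkin 1949) with a standard way of making a seminorm multiplicative (see Berkovich 1990).

Let $\nu$ be the cardinality of $\Phi$, which is uncountable. Add $\nu$ new variables to every type, taking the potentials that involve them to be renamed copies of the old potentials. There are still $\nu$ potentials. Each identity or inequality established so far involves finitely many variables, so it remains true.

**Lemma 6.3.** There is a map $m$ from the potentials to $[0,\infty)$ that fixes numbers, takes products to products, takes mixtures to maxima, and has the following property. For every $\varphi$ and $\xi$, there is a new variable $\eta\notin d(\varphi)\cup\{\xi\}$ of the same type as $\xi$ with

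$$m\bigl((\xi\,\eta)\varphi\bigr)=m(\exists_\xi\varphi).$$

*Proof:* Call a map $m$ to $[0,\infty)$ a *gauge* if it fixes numbers, takes mixtures to maxima, and satisfies

$$m(\varphi\chi)\le m(\varphi)m(\chi),\qquad m(\varphi^2)=m(\varphi)^2 .$$

These conditions imply $m(c\varphi)=c\,m(\varphi)$ for numbers $c$. Comparing with powers of two shows that they also imply $m(\varphi^n)=m(\varphi)^n$.

Say that $a$ is *exact* for $m$ if $m(a\chi)=m(a)m(\chi)$ for all $\chi$. Say that $m$ *ignores* $\eta$ if $m(\exists_\eta\chi)=m(\chi)$ for all $\chi$. By Lemma 6.2, the total is a gauge that ignores every variable.

Given a gauge $m$ and a potential $a$, put $m_a=m$ if $m(a)=0$, and otherwise put

$$m_a(\chi)=\lim_{n\to\infty}\frac{m(\chi a^n)}{m(a)^n}.$$

The sequence is nonincreasing, so $m_a$ exists and $m_a\le m$. It is a gauge; for the two multiplicative conditions, use the terms with index $2n$. The definition also gives three further facts.

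—The potential $a$ is exact for $m_a$, and $m_a(a)=m(a)$.

—A potential that is exact for $m$ remains exact for $m_a$, with the same value.

—If $m$ ignores $\eta$ and $\eta\notin d(a)$, then $m_a$ ignores $\eta$.

List the pairs $(\varphi,\xi)$ in order type $\nu$. We construct a nonincreasing sequence of gauges, starting with the total and taking pointwise limits at limit stages. Such limits are gauges. They preserve exactness, the values of exact potentials, and the property of ignoring a variable.

At the stage for $(\varphi,\xi)$, first replace the current gauge $m$ by $m_a$, where $a=\exists_\xi\varphi$. Fewer than $\nu$ variables have been used so far. So there is a new variable $\eta\notin d(\varphi)\cup\{\xi\}$ of the right type that $m_a$ ignores. Put $b=(\xi\,\eta)\varphi$. Then

$$m_a(b)=m_a(\exists_\eta b)=m_a(a).$$

Now replace $m_a$ by $(m_a)_b$. From this stage on, $a$ and $b$ are exact and have the same value.

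Every potential has the form $\exists_\xi\varphi$, since we may take $\xi$ outside its domain. So every potential is exact for the final limit, which is the required map. ∎

### 6.3. Representation by Functions

*Proof of Theorem 6.1:* Let the frame for each type be the set of its new variables. For an original potential $\varphi$ on $x$ and a configuration $c\in\Theta_x$, put

$$e_c=\prod_{\xi\in x}e_{\xi,c(\xi)},\qquad \varphi[c]=\exists_x(\varphi e_c),\qquad\hat\varphi(c)=m(\varphi[c]).$$

Repeated use of Lemma 3.2(iii) gives $\varphi e_c=Ge_c$, where $G$ does not involve $x$. Since $\exists_xe_c=1$, we have $G=\varphi[c]$. Consequently, for $\chi$ on $y$ and $c\in\Theta_{x\cup y}$,

$$(\varphi\chi)[c]=\varphi[c^{\downarrow x}]\,\chi[c^{\downarrow y}].$$

Applying $m$ shows that products are represented pointwise.

For marginals it suffices to remove one variable $\xi\in x$. Fix $b\in\Theta_{x-\{\xi\}}$, and put $\rho=\exists_{x-\{\xi\}}(\varphi e_b)$. For every $\eta$ in the frame of $\xi$,

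$$\varphi[b,\eta]=\exists_\xi(\rho\,e_{\xi\eta})\le\exists_\xi\rho=(\exists_\xi\varphi)[b].$$

If $\eta\notin d(\rho)$, the left-hand side equals $(\xi\,\eta)\rho$. By Lemma 6.3, there is such an $\eta$ for which the two sides have the same value under $m$. Thus

$$\max_\eta\hat\varphi(b,\eta)=\widehat{\exists_\xi\varphi}(b).$$

Removing all the variables gives $\max\hat\varphi=\langle\varphi\rangle$. So $\hat\varphi$ is bounded and totals are preserved. Since $\langle\varphi\chi\rangle=\max\hat\varphi\hat\chi$, the representation is injective by C1. ∎

## 7. Arbitrary Lattices

The equality axiom was responsible for the finiteness of the frames in Theorem 5.1, and it excludes continuous densities. This chapter shows that when the continuers already belong to the algebra, neither equality nor variables are needed to obtain a representation by measures.

We use the following theorem of Krivine (1964), also known as the Kadison–Dubois theorem (see Marshall 2008, Chapter 5). Let $B$ be a commutative real algebra with identity. Let $P\subseteq B$ contain the nonnegative constants and be closed under sums and products. Suppose that for each $f\in B$ there is an integer $n$ with $n-f\in P$. Then the space $\Omega$ of unital real homomorphisms on $B$ that are nonnegative on $P$ is compact, and every element of $B$ that is strictly positive on $\Omega$ belongs to $P$.

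It follows that a linear functional $L$ that is nonnegative on $P$ satisfies $|L(f)|\le L(1)\sup_\Omega|f|$. By the Stone–Weierstrass and Riesz theorems, $L$ is integration against a unique finite Radon measure on $\Omega$.

**Theorem 7.1.** Let $\Phi$ be a valuation algebra with continuers on any lattice with a zero. Suppose that it satisfies C1, and C4 with $\oplus=+$. Suppose also that for every $x$ there are idempotents as in C3 on some domain whose meet with $x$ is $\varnothing$.

Then there are compact spaces $\Omega_x$ with finite measures $\mu_x$, compatible continuous maps $\Omega_y\to\Omega_x$ for $x\le y$, and injective maps $\varphi\mapsto\hat\varphi$ from $\Phi_x$ to the nonnegative elements of $L^1(\mu_x)$, such that:

(i) $\widehat{\varphi\chi}$ is the product of the pullbacks of $\hat\varphi$ and $\hat\chi$;

(ii) if $x\le y=d(\varphi)$, the image on $\Omega_x$ of the measure $\hat\varphi\,\mu_y$ has density $\widehat{\varphi^{\downarrow x}}$ with respect to $\mu_x$.

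*Proof:* The construction of $A_x$ and the proof of Lemma 3.3 apply under these assumptions. Let $B_x$ consist of the $f\in A_x$ for which $n\iota_x+f$ and $n\iota_x-f$ are both potentials for some $n$. This is a subalgebra, because

$$2(n^2\pm fg)=(n+f)(n\pm g)+(n-f)(n\mp g).$$

Apply Krivine's theorem with $P=B_x\cap\Phi_x$ to obtain $\Omega_x$. For $\chi\in\Phi_x$, let $\nu_\chi$ be the measure that represents $f\mapsto\langle\chi f\rangle$. Put $\mu_x=\nu_{\iota_x}$.

Given $\varphi\in\Phi_x$, Lemma 3.3 with $h$ the identity provides a potential $w$ with $w(\iota_x+\varphi)=\iota_x$. Since $\iota_x-w=w\varphi$, we have $w\in B_x$, and we regard $w$ as a function on $\Omega_x$. The equation $\chi=w(\chi+\varphi\chi)$ gives

$$\nu_\chi=w\cdot(\nu_\chi+\nu_{\varphi\chi})\quad\text{for every }\chi\in\Phi_x .$$

So all the measures $\nu_\chi$, including $\nu_{\varphi\chi}$, vanish on the set where $w=0$. Off this set, define $\hat\varphi=1/w-1$. Then $\nu_{\varphi\chi}=\hat\varphi\,\nu_\chi$. In particular,

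$$\nu_\varphi=\hat\varphi\,\mu_x,\qquad \widehat{\varphi\chi}=\hat\varphi\hat\chi,\qquad\langle\varphi\chi\rangle=\int\hat\varphi\hat\chi\,d\mu_x .$$

The last equation and C1 give injectivity.

For $x\le y$, the map $f\mapsto f\iota_y$ carries $B_x$ into $B_y$ and potentials to potentials. It therefore induces a continuous map $\Omega_y\to\Omega_x$, and these maps are compatible by A2. For $\varphi\in\Phi_y$ and $f\in B_x$, we have $\langle\varphi f\rangle=\langle\varphi^{\downarrow x}f\rangle$. This proves (ii).

Taking $\varphi=\iota_y$ in (ii) shows that pullbacks are well defined almost everywhere. For $\varphi\in\Phi_x$, the inverse of $\iota_y+\varphi\iota_y$ is $w\iota_y$, so $\widehat{\varphi\iota_y}$ is the pullback of $\hat\varphi$. Statement (i) now follows by extending both factors to their common domain. ∎
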